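\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{example}{Example}

\title{Waiting and Fragmentation in Online Cake Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walsh's online versions of cut-and-choose and the moving knife give
connected pieces, but can keep a player waiting until the end. His
mark-and-choose procedure lets players leave promptly, but can give
disconnected pieces. We determine the trade-off for deterministic,
forward proportional procedures that have two players in the room at a
time. If there are $n$ players and nobody waits for more than $w$ later
arrivals, the best possible bound on the number of intervals in a piece
is $\log n/\log b_w$, up to an absolute additive constant. Here $b_w$ is
an explicit rational number between $2^w$ and $e^w$. In particular, the
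schedule of mark-and-choose costs $\log_2 n+O(1)$ intervals. The order
of growth, $1+(\log n)/w$, is the same for larger rooms, provided that
the procedure is also immediately envy free and serves only the last
player alone.
\end{abstract}

\section{Introduction}

\begin{quote}
{\em You are handing out next year's time on a telescope. Astronomers
call at your office one by one, and you settle each booking in front of
a second astronomer who is still to be served. Everyone expects a fair
share of what was free when they came in. Nobody wants to sit in your
office all day, and nobody wants their share in dozens of scraps. Can
you please them all?}
\end{quote}

Walsh \cite{walsh10,walsh11} introduced online cake cutting to model
problems of this kind, and gave three procedures. Each is \emph{forward
proportional}: a player gets a proportional share of the cake that
remained on their arrival. Online cut-and-choose and the online moving
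knife give every player a single interval, but the first player in may
be the last one out. Online mark-and-choose was designed to repair this.
It releases each player when the next arrives, but it gives up connected
pieces. Was this sacrifice necessary, and how large must it be?

We answer both questions. Consider deterministic, forward proportional
procedures which, like cut-and-choose and mark-and-choose, work with two
players in the room. Suppose there are $n$ players and none may wait for
more than $w$ later arrivals. We show that every such procedure can be
forced to give some player more than $\log_{b_w}n-5$ intervals, and we
give one that never uses more than $\lceil\log_{b_w}n\rceil+10$. The
bases begin
\[
b_1=2,\qquad b_2=4,\qquad b_3=8,\qquad b_4=\tfrac{50}{3},
\]
and $b_w^{1/w}$ tends to $e$. Thus no redesign of mark-and-choose on the
same schedule can keep the number of intervals bounded. A bounded number
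needs a wait of order $\log n$, and a wait of $\lceil\log_2n\rceil$ is
enough for eleven intervals. A single interval needs a wait that is
linear in $n$. We also prove a lower bound of order $(\log n)/w$ for
rooms of any size. It assumes two further properties of Walsh's three
procedures: immediate envy freeness, and that only the last player is
served alone.

\section{Online cake cutting}

The cake is $[0,1]$. A \emph{piece} is a finite union of intervals, and
its \emph{size} is the least number of intervals needed to write it.
Finite sets of points are ignored throughout, so two pieces \emph{meet}
only if they share positive length. Players $1,\ldots,n$ arrive in this
order, and $n\ge2$ is known. Player $p$ has a valuation $v_p$, which is a
nonzero, finite, nonatomic measure.

At each step, a procedure either waits for the next arrival or
\emph{serves} a player who is present. That player receives a piece of
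the remaining cake and leaves for good. Procedures are deterministic and
know nothing about the valuations of players yet to arrive.

Our lower bounds allow the procedure to remember the whole history and
to leave cake over at the end. They use only valuations with piecewise
constant densities. Our own procedure allocates the whole cake, and
consults only the valuations of the players in the room. As in the
formal model of \cite{walsh10}, it is given these valuations in full. We
do not study queries or incentives.

\section{Desirable properties}

\subsection{Fairness}

Suppose that when $p$ arrives the remaining cake is $R$, and that $m$
players are unserved, counting $p$ and those yet to come. The
\emph{entitlement} of $p$ is $E_p=v_p(R)/m$. A procedure is
\emph{forward proportional} iff every player receives at least their
entitlement. A player \emph{sees} a piece if it is given to someone else
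while they are in the room. A procedure is \emph{immediately envy free}
iff no player sees a piece that they value more than their own. Both
definitions are from \cite{walsh10}.

\subsection{Overlap}

A procedure is \emph{overlapping} iff every piece but the last is seen by
some player. All three of Walsh's procedures are overlapping. Without
overlap there is no trade-off to study: we could serve each player on
arrival from the left end of the cake, or even give everything to the
first player, and both fairness properties would hold.

A procedure is \emph{pairwise} iff exactly two players are present
whenever a piece other than the last is allocated. Cut-and-choose,
mark-and-choose, and the moving knife with two players watching are all
pairwise. A pairwise procedure runs in rounds, which we number
\emph{downwards} by the number $m=n,\ldots,2$ of unserved players. In
round $m$, the \emph{incumbent} is joined by the \emph{newcomer}, player
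$n-m+2$. One of them is served and the other is the next incumbent. The
first incumbent is player 1.

\subsection{Waiting and fragmentation}

The \emph{wait} of a player is the number of later players who arrive
before that player is served. A procedure \emph{has wait $w$} iff no wait
ever exceeds the integer $w\ge1$. Mark-and-choose has wait 1, and every
overlapping procedure with wait 1 is pairwise. Let $c(n,w)$ be the least
$c$ such that some pairwise, forward proportional procedure for $n$
players has wait $w$ and always gives pieces of size at most $c$.

\section{General results}

Suppose that the remaining cake has $x$ intervals per unserved player.
We shall find that an incumbent who stays for $s$ rounds lets the
procedure clear away $\lceil sx\rceil-1$ of these intervals, and that
replacing the incumbent creates one more. This suggests the definitions
\[
a(x)=\max_{s\in\{1,\ldots,w\}}\frac{\lceil sx\rceil-2}{s},\qquad
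L(x)=\int_0^x\frac{dy}{y-a(y)},\qquad b=b_w=e^{L(1)}.
\]

\begin{theorem}\label{main}
For all $n\ge2$ and $w\ge1$,
\[
\log_b n-5<c(n,w)\le\lceil\log_b n\rceil+10 .
\]
The upper bound is achieved by a procedure that is also immediately envy
free.
\end{theorem}

The two halves are Theorems~\ref{lower} and~\ref{upper} below. We first
collect some facts about $b$. List the nonnegative fractions with
denominator at most $w$ as $0=f_0<f_1<\cdots$, and call
$f_1=1/w,f_2,\ldots$ the \emph{levels}. Put
\[
r_h=\frac{f_h-a(f_h)}{f_{h-1}-a(f_h)} .
\]

\begin{lemma}\label{facts}
The function $a$ is nondecreasing, and $1/w<x-a(x)\le2/w$. For each
integer $i\ge0$ we have $L(i)=i\ln b$. The interval $(i,i+1]$ contains at
most $w^2$ levels $f_h$, and the corresponding numbers $r_h>1$ have
product $b$. Finally, $2^w\le b_w\le e^w$, and $b_w^{1/w}\to e$ as
$w\to\infty$.
\end{lemma}

\begin{proof}
Every term in the maximum is nondecreasing and less than $x-1/w$, and
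the term $s=w$ is at least $x-2/w$. Since $a(x+1)=a(x)+1$, the integrand
of $L$ has period 1. Since $a$ is constant on $(f_{h-1},f_h]$, we have
$L(f_h)-L(f_{h-1})=\ln r_h$. There are at most $1+\cdots+w\le w^2$ levels
in $(i,i+1]$. The integrand is at most $w$, so $L(1)\le w$. Keeping only
the term $s=w$ gives $L(1)\ge w\ln2$. For irrational $y$, we have
$w(y-a(y))=\min_s (w/s)(1+\{sy\})$, where braces denote the fractional
part. This tends to 1 because the multiples of $y$ are equidistributed
modulo 1. By bounded convergence, $L(1)/w\to1$.
\end{proof}

The product formula gives the values of $b_w$ quoted in the
introduction. Next we show that forward proportionality limits what can
be given away in front of a waiting player.

\begin{lemma}\label{protect}
Consider a pairwise, forward proportional procedure. If $p$ stays in
round $m$ and $R'$ is the cake left after that round, then
$v_p(R')\ge(m-1)E_p$.
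\end{lemma}

\begin{proof}
We use induction on $m$, over all inputs. If $m=2$, then $p$ must be
served from $R'$. Let $m>2$ and suppose that $E=v_p(R')/(m-1)<E_p$. The
run so far does not depend on the next player, so we may give that player
the valuation $v_p$. Their entitlement is then $E$. In round $m-1$, one
of these two players receives at least their own entitlement. By
induction, what remains is worth at least $m-2$ times the entitlement of
the other. In either case $v_p(R')>(m-1)E$, a contradiction.
\end{proof}

In particular, if all players after round $m$ are copies of $p$, then
each has an entitlement at least that of the incumbent they meet. Hence
they all receive at least $E_p$.

\begin{example}
Take three players and $w=1$. The first values only
$[\frac13,\frac23]$. The second puts value $\frac32$ on each outer third
and nothing on the middle, so has entitlement 1. The first player must
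leave with some of the middle third. By Lemma~\ref{protect}, this piece
is worth at most 1 to the second player, so it contains neither outer
third in full. The remaining cake is therefore disconnected.
\end{example}

\section{Forcing fragmentation}\label{adversary}

We now build an adversary that repeats this example at almost every
change of incumbent, while making old fragments expensive to remove.

Suppose that a player arrives when the remaining cake is $R$ and $m$
players are unserved. Their valuation will be supported on $R$ and have
the following form. There are $K\ge2$ disjoint intervals, called
\emph{plots}, each of the same value $\beta$, called the \emph{weight}.
Two neighbouring plots are called \emph{twins}, and the interval between
them is the \emph{spike}. The spike has value $m-K\beta>0$, and nothing
else has value. The player's entitlement is thus 1. At any later time, a
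plot is \emph{alive} if it meets the remaining cake. Two plots are
\emph{separated} if some allocated cake lies between them. No interval
that is allocated afterwards can meet both.

To build such a valuation, we start from a list of $K-1$ disjoint living
plots and a weight with $K\beta<m$. An empty list is replaced by the
single plot $[0,1]$, and this is how player 1 is built. We pick a plot
$I$ from the list, and a short closed interval in the interior of
$I\cap R$. This interval is the new spike, and the parts of $I$ on either
side of it are the new twins. We obtain the list from an earlier
valuation $p$ in one of two ways.

\begin{itemize}
\item A \emph{restart} from $p$ uses some of the living plots of $p$, but
not both twins. The value of each new plot, and of the spike, is spread
uniformly over its intersection with $R$.

\item A \emph{refinement} $q$ of $p$ uses all the living plots of $p$,
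and a weight $\beta_q>\beta_p$. Writing $Z_p$ for the spike of $p$, we
arrange that
\begin{equation}\label{dominate}
v_q(A)\ge\frac{\beta_q}{\beta_p}\,v_p(A)
\qquad\text{for every piece }A\subseteq R\setminus Z_p .
\end{equation}
To do so, begin with $(\beta_q/\beta_p)v_p$ restricted to
$R\setminus Z_p$. This gives each new plot value at most $\beta_q$. It
gives the new spike value at most $m-K\beta_q$, if we choose the spike
short enough. Now top up each plot and the spike, uniformly within $R$.
\end{itemize}

\begin{lemma}\label{separate}
Suppose that a pairwise, forward proportional procedure faces newcomers
who are each a restart from, or a refinement of, the incumbent. Once a
player has become the incumbent, any two of their plots other than the
pair of twins are separated.
\end{lemma}

\begin{proof}
This is trivial for a player with only two plots, such as player 1.
Suppose that it holds for $p$, and that $q$ replaces $p$. If $q$ is a
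restart, the plots in its list are already pairwise separated. If $q$ is
a refinement, consider the piece $A$ given to $p$. We have $v_p(A)\ge1$,
and Lemma~\ref{protect} gives $v_q(A)\le1$. By \eqref{dominate}, $A$
meets $Z_p$. So the twins of $p$ are now separated too.
\end{proof}

Two changes of incumbent are enough to rule out connected pieces.

\begin{theorem}\label{connected}
If a pairwise, forward proportional procedure with wait $w$ always gives
connected pieces, then $w\ge(n-1)/6$.
\end{theorem}

\begin{proof}
Suppose that $n\ge6w+2$. Give player $i$ the weight
$w+\frac12+i\varepsilon$ for a tiny $\varepsilon>0$, and let each
newcomer refine the incumbent until the incumbent has changed twice.
This happens in a round $M\ge n-2w+1\ge4w+3$, so four plots of this
weight always fit. By Lemma~\ref{protect}, a player sees cake of value at
most $w$ being allocated, so none of their plots dies before the round in
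which they leave. Hence the third incumbent has four plots. Let all later
players be copies of this incumbent.

Each of the last $M-1$ players needs an interval of value at least 1. By
Lemma~\ref{separate}, an interval that meets one of the two plots which
are not twins gets all its value from that plot. Each of these plots can
therefore satisfy at most $w$ players. The rest of the cake is worth less
than $M-2w-1$, so it can satisfy at most $M-2w-2$. This accounts for only
$M-2$ players.
\end{proof}

For the general bound, the weights must fall from time to time to make
room for more plots. This is the purpose of restarts.

\begin{theorem}\label{lower}
Let $C\ge1$ be an integer and let $n\ge9w^3b^C$. Every pairwise, forward
proportional procedure with wait $w$ gives a piece of size at least $C$
on some input. Consequently $c(n,w)>\log_bn-5$ for all $n\ge2$.
\end{theorem}

\begin{proof}
\emph{The adversary.} Every player is assigned a level. Player $i$ at
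level $f$ has weight $(1+i\varepsilon)/f$. We fix $\varepsilon>0$ so
small that $K<fm$ implies $K(1+n\varepsilon)/f<m$, for all positive
integers $K$ and $m\le n$ and each of the first $n$ levels $f$. Player 1
has level $f_1$ and is counted as arriving in round $n$.

Suppose that the incumbent in round $m$ has level $f_h$. If a refinement
would have fewer than $f_hm$ plots, the newcomer is a refinement at level
$f_h$. Otherwise, the newcomer is a restart at level $f_{h+1}$ with
exactly $\lceil f_hm\rceil-1$ plots. We shall use this rule only when
$m>2w$, so that $f_hm>2$. In the second case the incumbent then has at
least $\lceil f_hm\rceil-1$ living plots, so we can list
$\lceil f_hm\rceil-2\ge1$ of them without using both twins.

\emph{One incumbent.} Let an incumbent of level $f$ arrive in round $m$
with $K$ plots, and be replaced in round $m-s$ by a refinement with $K'$
plots. Then $s\le w$. By Lemma~\ref{protect}, the $s$ pieces allocated
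in between are worth at most $s$ in total to the incumbent. Each plot is
worth more than $1/f$. So if $s\ge1$, at most $\lceil sf\rceil-1$ plots
have died. The refinement adds one plot, and hence
\begin{equation}\label{step}
K'\ge K-s\,a(f).
\end{equation}
This also holds if $s=0$, which can happen for player 1.

\emph{One level.} Let $f_H=C$. Put $\mu_1=n$ and
$\mu_{h+1}=\mu_h/r_h-2w$. By Lemma~\ref{facts},
\[
\mu_{H+1}\ge nb^{-C}-2w\cdot w^2(1+b^{-1}+b^{-2}+\cdots)\ge5w^3 .
\]
It follows that $\mu_h\ge5w$ for all $h\le H+1$. We claim that for each
such $h$ some player of level $f_h$ becomes the incumbent, and that the
first to do so arrives in a round $M_h\ge\mu_h$.

This is true for $h=1$. Suppose that it is true for some $h\le H$, and
write $a=a(f_h)$. The first incumbent of level $f_h$ has at least
$f_{h-1}M_h-1$ plots. By \eqref{step}, the quantity $K-am$ does not
decrease from one incumbent of this level to the next. Each of them has
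$K<f_hm$, and therefore
\[
(f_h-a)m>K-am\ge(f_{h-1}-a)M_h-1 .
\]
As $f_h-a>1/w$, we get $m>M_h/r_h-w\ge\mu_{h+1}+w\ge6w$. More than $w$
players are still to arrive, so this incumbent is replaced in a round
numbered at least $m-w>\mu_{h+1}$. In particular, our rule has been used
only in rounds above $2w$. Incumbents of level $f_h$ cannot succeed one
another for ever, so the claim holds for $h+1$.

\emph{The end.} The first incumbent of level $f_{H+1}\le C+1$ arrives in
a round $M\ge5$ with $K\ge CM-1$ plots. Let all later players be copies
of this incumbent. The last $M-1$ players each receive value at least 1,
out of a total of $M$. A plot is worth more than $1/(C+1)$, so their
pieces meet all but at most $C$ of the plots. Ignoring one twin, they
meet at least
\[
K-C-1\ge C(M-1)-2>(C-1)(M-1)
\]
plots, which are pairwise separated by Lemma~\ref{separate}. One of these
$M-1$ pieces therefore has size at least $C$.

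For the final statement, note that $9w^3\le16^w\le b^4$, and take
$C=\lfloor\log_bn\rfloor-4$. If this is not positive, use $c(n,w)\ge1$.
\end{proof}

\section{Online Cut-and-Tidy}

We now give a procedure that matches this bound. It clears away old
fragments as it serves the players, so we call it \emph{cut-and-tidy}.

At the start of round $m$, we scale both players' valuations so that the
remaining cake is worth $m$. A newcomer who values it at zero is content
with anything, and we treat them as valuing cake by length. A round is
\emph{safe} iff the piece allocated is worth at least 1 to the player who
leaves and at most 1 to the player who stays. The last player takes all
that is left. In a safe round, the staying player's unscaled average
$v(R)/m$ does not decrease. So if all rounds are safe, the procedure is
forward proportional and immediately envy free.

We use a theorem of Stromquist and Woodall \cite{sw85}: given $k\ge2$
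nonatomic probability measures on a circle and $\alpha\in[0,1]$, some
union of at most $k-1$ arcs has measure $\alpha$ in all of them. We apply
it with a third measure that counts intervals.

\begin{lemma}\label{split}
Let $T$ be a piece of size at most $t$ that has positive value to two
players, and let $\alpha\in[0,1]$. There is a piece $S\subseteq T$ that
both value at $\alpha$ times their value for $T$, such that $S$ has size
at most $\lfloor\alpha t\rfloor+2$ and $T\setminus S$ has size at most
$\lfloor(1-\alpha)t\rfloor+2$.
\end{lemma}

\begin{proof}
Write $T$ as $t$ intervals, some possibly empty. Lay them around a
circle, with a spacer of unit length after each. Apply the theorem to the
two valuations and to length on the spacers, all normalized. We get at
most two disjoint arcs, which contain at most $\lfloor\alpha t\rfloor$
whole spacers. An arc with $g$ whole spacers meets $T$ in at most $g+1$
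intervals. The complement also consists of at most two arcs, so the same
count applies to it.
\end{proof}

The procedure groups its rounds into \emph{batches}. The incumbent is
made to leave in the first round of a batch. In the other rounds either
player may leave, and we use this freedom to avoid any further loss.

\begin{lemma}\label{batch}
Suppose that $m$ players are unserved and that the remaining cake has
size at most $N$, where $N>m$ is an integer. Let $1\le s<m$. The next $s$
rounds can be played safely so that the incumbent leaves in the first of
them, every piece has size at most $\lceil N/m\rceil+6$, and the cake
that is left has size at most $N-\lceil sN/m\rceil+2$.
\end{lemma}

\begin{proof}
Put $d=\lceil sN/m\rceil-1$ and $\rho=d/s$. Then $\rho\ge1$ and
$\rho m<N\le\rho m+m/s$. For $1\le i\le s$, let
\[
j_i=\lceil i\rho\rceil,\qquad u_i=j_i/\rho-i\in[0,1/\rho),\qquad
N_i=N+1-j_i>0 .
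\]
We maintain the following invariant. After the $i$th round of the batch,
the remaining cake is partitioned into $N_i$ \emph{bins} and a
\emph{residue} $P$. Each bin is an interval, possibly empty. The residue
has size at most 4, and is empty if $u_i=0$. It is worth at most $u_i$ to
the player who stays, in the scaling of the next round. Since $u_s=0$ and
$N_s=N+1-d$, this gives the required bound at the end.

\emph{Serving from a piece.} Suppose that in the $i$th round we have a
piece $T$ of size at most $t=\lceil\rho\rceil+4$, and that the rest of
the cake forms $N_i$ bins. Suppose that one player values $T$ at
$y\le1+u_i$, and that the other values it at $\max(1,y)$ or more. We can
then serve the latter safely and obtain the invariant.

If $y\le1$, we give them all of $T$ and leave no residue. Otherwise we
apply Lemma~\ref{split} to $T$ with $\alpha=1-1/y<1/(\rho+1)$, keep $S$
as the residue, and give them $T\setminus S$. Since
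$\alpha t<(\rho+5)/(\rho+1)\le3$, the residue has size at most 4. The
piece given has size at most $t+2$ and is worth at least 1 to its
recipient. It is worth exactly 1 to the player who stays. That player's
scaling is therefore unchanged, and they value the residue at
$y-1\le u_i$.

\emph{The first round.} Apply Lemma~\ref{split} to the whole remaining
cake with $\alpha=j_1/(\rho m)=(1+u_1)/m<1$, and call the resulting piece
$T$. We have
\[
j_1<\alpha N\le j_1(1+1/d)\le j_1+1 .
\]
So $T$ has size at most $\lceil\rho\rceil+3$, and the rest has size at
most $(N-j_1-1)+2=N_1$. Both players value $T$ at $1+u_1$. We serve the
incumbent from $T$.

\emph{Later rounds.} Let $i\ge2$. Put $m'=m-i+1$ and $k=j_i-j_{i-1}$, so
that $\rho-1<k\le\lceil\rho\rceil$ and $k<N_{i-1}$. We have
\begin{equation}\label{bins}
\rho(m'-u_{i-1})<N_{i-1}\le(k+2)m' .
\end{equation}
The first inequality holds because its left side is $\rho m-j_{i-1}$. For
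the second, $m/s\le m-s+1\le m'$ gives
$N_{i-1}\le\rho m'+m/s+1<(k+2)m'+1$, and $N_{i-1}$ is an integer.

Let $v$ be the incumbent's valuation, and let $z=v(P)\le u_{i-1}$. Let
$T$ consist of $P$ and the $k$ bins of least $v$-value. Then, by
\eqref{bins},
\[
v(T)\le z+\frac{k(m'-z)}{N_{i-1}}
\le u_{i-1}+\frac{k(m'-u_{i-1})}{N_{i-1}}
\le u_{i-1}+\frac k\rho=1+u_i .
\]
If $v(T)\ge1$, we serve from $T$ whichever player values it more.

If $v(T)<1$, choose a set $B$ of $k$ bins that maximizes $v(P\cup B)$
subject to $v(P\cup B)\le1$. We can bring the value to at least 1 by
adding at most two bins. Indeed, if a bin outside $B$ is worth more than
one inside, then exchanging them would exceed 1, so adding it is enough.
Otherwise $B$ consists of $k$ most valuable bins. By \eqref{bins}, the
$\min(k+2,N_{i-1})$ most valuable bins are worth at least
$(m'-z)/m'\ge1-z$. We add only initial segments of the extra bins, so as
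to get a piece of $v$-value exactly 1. Its size is at most $4+k+2$. As in
cut-and-choose, the newcomer takes this piece if they value it at 1 or
more, and otherwise the incumbent does. The round is safe, there is no
residue, and each of the $N_i$ bins outside $B$ is still an interval.
\end{proof}

It remains to choose the batches. For real $m\in[1,n]$, define
$X(m)\ge1$ by
\[
L(X(m))=L(1)+\ln(n/m),
\]
and put $G(m)=mX(m)$ and $N(m)=\lfloor G(m)\rfloor+5$. While $m\ge2w$,
cut-and-tidy plays a batch with $N=N(m)$ and a length $s$ that attains
the maximum in $a(N/m)$. Once $m<2w$, it plays batches of length
$\min(w,m-1)$ until one player is left. There are at most two of these
closing batches. The first uses $N=N(m)$, and the second uses the bound
that Lemma~\ref{batch} returns from the first.

\begin{theorem}\label{upper}
The online cut-and-tidy procedure is pairwise, forward proportional and
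immediately envy free. It has wait $w$, and every piece has size at most
$\lceil\log_bn\rceil+10$.
\end{theorem}

\begin{proof}
We first check that the remaining cake has size at most $N(m)$ at the
start, which is clear, and after each batch that begins with $m\ge2w$.
Except at finitely many points,
\[
X'(m)=-\frac{X(m)-a(X(m))}{m},\qquad G'(m)=a(X(m)).
\]
For $m\ge2w$, Lemma~\ref{facts} gives $X(m-w)-X(m)\le2/(m-w)\le4/m$.
Since $N(m)>G(m)+4$, we have $N(m)/m\ge X(m-w)$. As $X$ is decreasing and
$a$ is nondecreasing, $G'\le a(N(m)/m)$ on $[m-w,m]$. The size after the
batch is thus at most
\[
N(m)-s\,a(N(m)/m)\le G(m)+5-\bigl(G(m)-G(m-s)\bigr)=G(m-s)+5 .
\]
Being an integer, it is at most $N(m-s)$.

Let $\ell=\lceil\log_bn\rceil+1$. Then $X(m)\le\ell$ because
$L(\ell)=\ell\ln b$, and so $1<N(m)/m\le\ell+5/m$. A closing batch that
leaves $m'$ players raises the ratio $N/m$ by a positive amount that is
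at most $2/m'$. If there are two closing batches, the first begins with
at least three players and ends with at least two. Hence every batch
begins with $1<N/m\le\ell+3$, and its pieces have size at most $\ell+9$.
The last player's piece has size at most $\ell+5$.

All rounds are safe, which gives the two fairness properties. Player 1
leaves in the first round. Any other player arrives during some batch,
and leaves no later than the first round of the next batch, if there is
one. As a batch has at most $w$ rounds, no wait exceeds $w$.
\end{proof}

\section{Larger rooms}

The online moving knife may keep many players in the room. We now show
that such freedom saves at most a constant factor among procedures that
retain both fairness properties. The number of players present may vary
in any way.

Throughout this section, we fix an overlapping, forward proportional,
immediately envy free procedure with wait $w$. Call the moment just
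before the arrival of a player $i\ge2$ a \emph{pause}. At this pause the
room is not empty, and it contains only players from $i-w,\ldots,i-1$.
Thus between $n-i+1$ and $n-i+1+w$ players are unserved when player $i$
arrives. The following takes the place of Lemma~\ref{protect}.

\begin{lemma}\label{weak}
Suppose that at a pause the remaining cake is $R$, that $m\ge6w$ players
are unserved, and that everyone present has the same valuation $v$. If
one of them has seen a piece of value $z$, then
$z\le(1+2w^2/m)\,v(R)/m$.
\end{lemma}

\begin{proof}
Give the players $i,\ldots,n$ who are yet to come the valuation $v$ too.
Call a player \emph{keen} once they have seen a piece of value at least
$z$. A keen player receives at least $z$, and anyone who sees this
becomes keen. So a keen player is present at every later pause.

Let $j\ge i$ have the least entitlement $E$ among $i,\ldots,n$. Then
$E\le v(R)/m$. Suppose first that all players before $i$ have left when
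$j$ arrives. Every player unserved at that time receives at least $E$,
and $E$ is the average available. So they all receive exactly $E$, and
$z\le E$.

Otherwise $j<i+w$, and so $n-j\ge m-2w$. Any $w$ consecutive players
among $j,\ldots,n-1$ include one who becomes keen. This gives at least
$m/w-3\ge m/(2w)$ keen players. The $n-j+1$ players from $j$ onwards each
receive at least $E$, from cake worth at most $(n-j+1+w)E$. Hence
$(z-E)\,m/(2w)\le wE$.
\end{proof}

\begin{theorem}\label{rooms}
There is an absolute constant $n_0$ such that, for $n\ge n_0$, every
overlapping, forward proportional, immediately envy free procedure with
wait $w$ gives a piece of size at least $(\ln n)/(25w)$ on some input.
\end{theorem}

\begin{proof}
We may assume that $w\le\ln n$. Put $\delta=n^{-1/3}$. We build
valuations as in Section~\ref{adversary}, and only while at least
$\sqrt n/2$ players are unserved. All estimates are for large $n$.

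\emph{The adversary.} Several players may now share one valuation, which
we call their \emph{type}. One type is \emph{current}, initially that of
player 1. The room holds at most one other type, the \emph{candidate}. At
each pause we do two things. First, if nobody of the current type is
present, the candidate becomes current. Second, if a candidate is still
present we send in another copy of it, and otherwise we build a new
candidate from the current type and send that in.

Let $p_1,p_2,\ldots$ be the types that become current. Let $m_j$ be the
number of unserved players at the first arrival of $p_j$. \emph{Period
$j$} runs from that arrival to the first arrival of $p_{j+1}$. If $p_j$
first arrives as player $i$, it is current by the pause before player
$i+w$, and it has left the room by the pause before player $i+2w$. Hence
every candidate built from $p_j$ is built with at least $m_j-3w$ players
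unserved. In particular, $m_{j+1}\ge m_j-3w$.

For odd $j\ge3$, the candidates for $p_j$ are restarts that omit at most
one living plot. Such a type, and also $p_1$, has weight
$\beta=(1-4\delta)m/(K+1)$, where $K$ is its number of plots and $m$
players are unserved. The candidates for the next type are refinements
of weight $(1+3\delta)\beta$. These exist because
$(K+1)(1+3\delta)\beta<(1-\delta)m\le m-3w$.

\emph{One period.} Someone of type $p_j$ is present at every pause in
period $j$, and at the last such pause no other type is present. So every
piece $A$ allocated in this period is seen by a player of type $p_j$. If
that player leaves during the period, another player of the type sees
them receive at least $v_{p_j}(A)$, and so on. Applying Lemma~\ref{weak}
at the last pause, we get
\begin{equation}\label{small}
v_{p_j}(A)\le\Bigl(1+\frac{2w^2}{m_{j+1}}\Bigr)\frac{m_j}{m_{j+1}}
\le1+\delta .
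\end{equation}
All players of type $p_j$ arrive during period $j$, which has at most
$3w$ pieces. By \eqref{small}, their entitlements are at least
$1-\delta$.

Let $j$ be odd. Some player of type $p_j$ is served in period $j+1$.
Their piece is worth at least $1-\delta$ to $p_j$ and at most $1+\delta$
to $p_{j+1}$. As $(1+3\delta)(1-\delta)>1+\delta$, it meets the spike of
$p_j$, by \eqref{dominate}. It follows by induction that when an odd type
first arrives, its plots are pairwise separated, apart from the pair of
twins.

\emph{Growth.} Let $K,m$ and $K',m'$ belong to consecutive odd types.
Put $s=m-m'\le6w$, $x=(K+1)/m$ and $x'=(K'+1)/m'$. By \eqref{small}, at
most $s(1+\delta)/\beta\le(1+6\delta)sx$ plots die in the two periods.
The refinement adds a plot, and the restart adds one and omits at most
one. Therefore
\[
x'm'\ge xm+1-(1+6\delta)sx=xm'+1-6\delta sx .
\]
If $x\le\ln n$, this gives
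\[
x'-x\ge\frac1{2m'}\ge\frac{\ln(m/m')}{12w}.
\]
We stop at the first odd type with $x>\ln n$ or $m<\sqrt n$. In either
case $x\ge(\ln n)/(24w)$.

\emph{The end.} Once this type is current, we go on sending copies of it
until the end. There are at least $m-w$ copies in all. Let $\Lambda$ be
their value for the cake that is never allocated. The $t$th copy from the
end has entitlement at least $\Lambda/(t+w)$. These entitlements sum to
at most $m$, so $\Lambda=o(m)$. The last $m$ pieces thus meet all but
$\Lambda/\beta=o(K+1)$ of the plots. Ignoring one twin, their average
size is at least $(1-o(1))x-2/m\ge(\ln n)/(25w)$.
\end{proof}

Cut-and-tidy belongs to this class of procedures. So the best possible
size in the class is $\Theta(1+(\log n)/w)$.

\section{Related work}

The model and both fairness properties are due to Walsh
\cite{walsh10}, who pointed out the long waits in two of his procedures
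and the disconnected pieces in the third. The later version
\cite{walsh11} adds results on collusion and competitive ratios. Neither
paper bounds the size of pieces in terms of waiting, and we know of no
later work that does. Friedman, Psomas and Vardi \cite{fpv15} and Li, Li
and Li \cite{lll18} also study players who arrive over time. In their
models resources can be taken back from earlier players, and fairness is
traded against such disruption.

The closest offline result is Segal-Halevi's work on multi-cakes
\cite{sh21}. He determines the share that can be guaranteed when the cake
consists of a given number of islands and each player accepts a bounded
number of intervals. In our problem the cake starts out connected, and
the procedure is forced to create the islands itself. The step of
Lemma~\ref{batch} that completes some cheap bins with part of a valuable
one is similar to ideas in that work and in Walker's alias method
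\cite{walker77}.

The theorem of Stromquist and Woodall has been used to bound the number
of cuts for unequal entitlements \cite{sh19} and for pieces of equal
length \cite{krs26}. The latter paper also applies it with auxiliary
measures that belong to no recipient. Finally, our logarithm arises from
adding one unit of load at a time to an average over a shrinking set. The
same harmonic sum appears in the game analysed by Dietz and Sleator
\cite{ds87}, now known as the cup game.

\section{Conclusions}

We have determined, to within an additive constant, how many intervals a
pairwise, forward proportional procedure needs for any given bound on
waiting. Prompt departure costs $\log_2n+O(1)$ intervals, a logarithmic
wait brings this down to a constant, and connected pieces need a linear
wait. Several questions remain. We do not know the least constant that a
logarithmic wait can achieve, only that it lies between 2 and 11.
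Cut-and-tidy uses exact divisions, and it would be good to match its
bound with finitely many cut and evaluation queries. Our lower bounds
rely on forward proportionality holding exactly, so the trade-off for
approximate fairness may be different.

\end{document}
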